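# A CONVEX VARIATIONAL INEQUALITY APPROACH TO CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex control problems for parabolic equations generated by a symmetric Dirichlet form, with pointwise bounds on the state and a smooth Lipschitz state cost. The bounds are moved into the dynamics, and the weighted mass of the reaction is added to the cost. The resulting control problem for a variational inequality is convex. It is equivalent to the original one for large weights if and only if a bounded multiplier exists. For a strongly convex control cost, uniformly bounded source terms and obstacles separated from zero, a gradient method solves it to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2}|\log\varepsilon|^{1/2})$ state and adjoint solves, in any dimension. In an example, the gradient of every convex pointwise penalty needs a Lipschitz constant of order $\varepsilon^{-2}$, where ours needs $\varepsilon^{-1}|\log\varepsilon|$. For Neumann heat systems, a convex reaction cost exists exactly when the constraint set is a non-obtuse polyhedron.

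Subject classification: 49M37, 49J40, 35K85, 90C25

Key words: state constraints, variational inequality approach, exact penalty, iteration complexity

## 1. Introduction

Neittaanmäki and Tiba [16] remove a state constraint from a parabolic control problem by making it act on the dynamics. The state equation becomes a variational inequality, and the squared norm of the reaction is added to the cost. Their paper leaves three questions open. When are the two problems equivalent? Does a gradient method find the global optimum, although the new problem is not convex? Is there a provable gain in efficiency over penalization?

We answer these questions for pointwise bounds and the convex costs specified below, after one change: the reaction is charged through its weighted $L^1$ norm. This makes the problem convex. The central point is that convexity survives a suitable smoothing of the inequality, and that the smoothed cost has curvature $O(\lambda^{-1})$, although the smoothing function has curvature $\lambda^{-2}$.

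Several ingredients are known. Lemma 2.1 is a weighted form of the $L^1$ estimate of Brezis and Strauss [3], and we use the bounded penalization of Lewy and Stampacchia [13]. Order convexity of the one-sided obstacle problem goes back to Mignot [15]. Minimality of the reaction is familiar for reflection in an orthant [6, 9]. Christof and Wachsmuth [8] rewrite elliptic obstacle control as a state constrained problem, and formula (2.8) below links our problem to virtual controls [11]. Improved regularity of adjoint states under compatibility conditions was proved in [5, 7].

On the algorithmic side, rates for Moreau–Yosida penalization are given in [10]. Kruse and Ulbrich [12] analyse an interior point method for elliptic problems, based on a smoothed maximum of the constraint violation. Nesterov's smoothing of the maximum [17] gives an order comparable to ours when the control-to-state map is bounded from $L^2$ to $L^\infty$. For distributed control of the heat equation, this holds only in one space dimension. We know of no earlier bound of this order in every dimension.

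The setting is as follows. Let $(X,\mu)$ be a finite measure space, $\Omega\subset X$ measurable and $H=L^2(\Omega)$. Let $V$ be a separable Hilbert space, dense in $L^2(X)$, with $|v|_{L^2(X)}\le |v|_V$. We assume that restriction to $\Omega$ is injective on $V$, so that $V\subset H\subset V^*$. The operator $A:V\to V^*$ is linear, continuous and symmetric, and satisfies

$$(Av,v)+|v|_H^2\ge\omega|v|_V^2,\qquad \omega>0, \tag{1.1}$$

$$\chi(v)\in V,\qquad (A\chi(v),\chi(v))\le (Av,v) \tag{1.2}$$

for all $v\in V$ and all 1-Lipschitz $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$.

With $X=\Omega$, this covers symmetric elliptic operators in divergence form, with Dirichlet or Neumann conditions. It also covers mass-lumped discretizations whose stiffness matrix has nonpositive off-diagonal entries and nonnegative row sums. Boundary control corresponds to $X=\overline\Omega$, $\mu=dx+d\sigma$ and $V=H^1(\Omega)$.

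Put $Q=(0,T)\times X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(Q)$, and $|\cdot|_1$ for the norm of $L^1(\Omega)$. Let

$$Ly=y'+Ay,\qquad \mathcal D=\{y\in L^2(0,T;V)\cap H^1(0,T;V^*):\ Ly\in L^2(Q)\}.$$

The control problem is

$$\text{Minimize } \{J(y,u)=g(y)+h(u)\} \tag{P}$$

subject to

$$Ly=Bu+f,\qquad y(0)=y_0, \tag{1.3}$$

$$y\in C=\{z\in L^2(Q):\ \psi_-\le z\le\psi_+\}. \tag{1.4}$$

Here $\mathcal U$ is a Hilbert space, $B:\mathcal U\to L^2(Q)$ is linear, continuous and nonzero, $f\in L^2(Q)$ and $y_0\in H$. The function $h:\mathcal U\to\,]-\infty,+\infty]$ is convex, proper and lower semicontinuous, so it may contain control constraints.

The obstacles are $\psi_\pm=\zeta_\pm\pm k_\pm$, with $\zeta_\pm\in\mathcal D$ and constants $k_\pm\ge0$. They satisfy $\psi_-\le\psi_+$ and $\psi_-(0)\le y_0\le\psi_+(0)$. Either may be absent, and the terms and conditions referring to it are then dropped.

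Finally,

$$g(y)=\int_0^T\!\!\int_\Omega g_1(t,x,y)\,d\mu\,dt+\int_\Omega g_2(x,y(T))\,d\mu .$$

The integrands are measurable, integrable at $y=0$ and convex in $y$. Their derivatives $g_i'$ in $y$ are bounded by $\ell>0$ and $\ell$-Lipschitz. Quadratic tracking terms are included whenever the targets and the admissible states are uniformly bounded, since they can be continued linearly outside a large interval.

Section 2 proves convexity and the smoothing estimates. Equivalence and admissibility are treated in Section 3. Section 4 contains the algorithm and the comparison with penalization. Section 5 determines how far convexity extends to systems.

## 2. The main result

We start with three facts about $L$. Let $\chi$ be nondecreasing and Lipschitz with $\chi(0)=0$, and let $\hat\chi$ be its primitive vanishing at $0$. Applying (1.2) to $r\mapsto r-s\chi(r)$ and letting $s\downarrow0$ gives $(Av,\chi(v))\ge0$. The chain rule, justified by mollification in time, then yields

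$$\frac d{dt}\int_\Omega\hat\chi(e)\,d\mu\le\int_X\chi(e)\,Le\,d\mu,\qquad e\in\mathcal D. \tag{2.1}$$

The choice $\chi(r)=(r-k)^+$, $k\ge 0$, gives the maximum principle:

$$e(0)\le k\ \text{ and }\ Le\le0\text{ on }\{e>k\}\quad\Longrightarrow\quad e\le k. \tag{2.2}$$

Next, suppose that $Le+r=v$, $e(0)=0$ and $re\ge0$. Then

$$\tfrac12|e(t)|_H^2+\int_0^t(Ae,e)+\int_0^t\!\!\int_X re\le\|v\|\,\|e\|.$$

By (1.1), with $c_0=(1+2T)/\omega$,

$$\|e\|\le c_0\|v\|,\qquad \tfrac12|e(T)|_H^2+\langle r,e\rangle\le c_0\|v\|^2. \tag{2.3}$$

We also use a standard existence result [14]. Let $\beta(t,x,r)$ be a Carathéodory function, nondecreasing in $r$ and bounded in absolute value by a multiple of $|r|$ plus an $L^2$ function. Then $Ly+\beta(y)=F$, $y(0)=y_0$, has a unique solution in $\mathcal D$ for each $F\in L^2(Q)$.

Consider now the variational inequality

$$Ly+w=F,\quad y(0)=y_0,\quad y\in C,\quad \langle w,y-z\rangle\ge0\ \ \text{for all }z\in C. \tag{2.4}$$

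Fix $\rho\ge\ell$ and put

$$\alpha(t)=\rho+\ell(T-t),\qquad \alpha_0=\alpha(0),\qquad \Phi(F)=g(y)+\int_Q\alpha|w|,$$

where $[y,w]$ solves (2.4). We replace (P) by

$$\text{Minimize }\{J_\rho(u)=\Phi(Bu+f)+h(u)\}. \tag{$P_\rho$}$$

Write $N(e)=|e(T)|_1+\int_0^T|e(t)|_1\,dt$. Then $|g(y)-g(z)|\le\ell N(y-z)$.

**Lemma 2.1.** *Let $Ly+w=F$ and $y(0)=y_0$, with $w,F\in L^2(Q)$. Suppose that $w>0$ only where $y>\psi_+$, and $w<0$ only where $y<\psi_-$. Then, for every $z\in\mathcal D\cap C$,*

$$\int_Q\alpha|w|+\ell N(y-z)\le\int_Q\alpha|F-Lz|+\alpha_0|y_0-z(0)|_1. \tag{2.5}$$

*Proof.* The function $e=y-z$ satisfies $Le=(F-Lz)-w$ and $w\operatorname{sign}e=|w|$. Use (2.1) with $\chi(r)=\max(-1,\min(nr,1))$, multiply by $\alpha$ and integrate by parts in time. Since $\alpha'=-\ell$ and $\alpha(T)\ge\ell$, the limit $n\to\infty$ gives (2.5). □

**Theorem 2.2.** *For each $F\in L^2(Q)$, problem (2.4) has a unique solution $[y,w]\in\mathcal D\times L^2(Q)$, and*

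$$-(F-L\zeta_-)^-\le w\le(F-L\zeta_+)^+. \tag{2.6}$$

*For every $z\in\mathcal D\cap C$,*

$$\Phi(F)\le g(z)+\int_Q\alpha|F-Lz|+\alpha_0|y_0-z(0)|_1. \tag{2.7}$$

*Consequently,*

$$\Phi(F)=\min\Big\{g(z)+\int_Q\alpha|F-Lz|:\ z\in\mathcal D\cap C,\ z(0)=y_0\Big\}. \tag{2.8}$$

*The function $\Phi$ is convex and Lipschitz, and $(P_\rho)$ is a convex problem.*

*Proof.* Let $\vartheta(s)=\min(s^+,1)$. For $\tau>0$, solve $Ly_\tau+w_\tau=F$, $y_\tau(0)=y_0$, with

$$w_\tau=(F-L\zeta_+)^+\,\vartheta\Big(\frac{y_\tau-\psi_+}{\tau}\Big)-(F-L\zeta_-)^-\,\vartheta\Big(\frac{\psi_--y_\tau}{\tau}\Big).$$

Then $w_\tau$ satisfies (2.6). On $\{y_\tau>\psi_++\tau\}$ we have $L(y_\tau-\zeta_+)\le0$, so (2.2) gives $y_\tau\le\psi_++\tau$. Similarly $y_\tau\ge\psi_--\tau$. Hence

$$(w_\tau-w_{\tau'})(y_\tau-y_{\tau'})\ge-\tau'|w_\tau|-\tau|w_{\tau'}|.$$

The energy estimate shows that $y_\tau$ converges in $C([0,T];H)\cap L^2(0,T;V)$ to some $y\in C$. Along a subsequence, $w_\tau\rightharpoonup w$ in $L^2(Q)$. Since $\langle w_\tau,y_\tau-z\rangle\ge0$ for $z\in C$, the limit satisfies (2.4) and (2.6). Uniqueness follows from monotonicity.

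Lemma 2.1 bounds $g(y_\tau)+\int_Q\alpha|w_\tau|$ by the right side of (2.7). Lower semicontinuity gives (2.7), and the choice $z=y$ gives equality in (2.8). The expression minimized there is jointly convex in $(z,F)$ and uniformly Lipschitz in $F$. This proves the last assertion. □

We next smooth the inequality. For $0<\lambda\le1$, let $b$ vanish on $]-\infty,0]$ and satisfy

$$b'(s)=\min\{e^{s/\lambda}-1,\ 1/\lambda\},\qquad s>0.$$

This is the Yosida approximation $s^+/\lambda$ with an exponentially rounded corner. It is convex, and $b''\le(1+b')/\lambda$ almost everywhere. Put

$$b_+(r)=b(r-\psi_+),\quad b_-(r)=b(\psi_--r),\quad \beta=b_+-b_-,\quad \gamma=b_++b_-=|\beta|.$$

The smoothed state and cost are given by

$$Ly+\beta(y)=F,\quad y(0)=y_0,\qquad \Phi_\lambda(F)=g(y)+\int_Q\alpha\,\gamma(y). \tag{2.9}$$

The adjoint equation is

$$-p'+Ap+\beta'(y)p=1_\Omega\, g_1'(y)+\alpha\gamma'(y),\qquad p(T)=g_2'(y(T)). \tag{2.10}$$

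**Theorem 2.3.** *Let $c_1=6\alpha_0(c_0+c_0^2)$.*

(i) *We have $|p|\le\alpha$ and, for all $F,v\in L^2(Q)$,*

$$0\le\Phi_\lambda(F+v)-\Phi_\lambda(F)-\langle p,v\rangle\le\frac{c_1}{2\lambda}\|v\|^2. \tag{2.11}$$

*Thus $\Phi_\lambda$ is convex, and its gradient $p$ is Lipschitz with constant $c_1/\lambda$.*

(ii) *Suppose that $|F|\le M$, $|L\zeta_\pm|\le M$ and*

$$\psi_-\le-\kappa<0<\kappa\le\psi_+ \tag{2.12}$$

*for a constant $\kappa$. Then*

$$0\le\Phi(F)-\Phi_\lambda(F)\le\frac{2\alpha_0}{\kappa}\big(MT\mu(X)+|y_0|_1\big)\,\lambda\big(2M+\log(1+1/\lambda)\big). \tag{2.13}$$

*Proof.* (i) The function $q=p/\alpha$ satisfies $|q(T)|\le1$ and

$$-q'+Aq=\big(\gamma'(y)-\beta'(y)q\big)+\alpha^{-1}1_\Omega\big(g_1'(y)-\ell q\big).$$

Since $|\gamma'|=\beta'$, the right side is nonpositive on $\{q>1\}$ and nonnegative on $\{q<-1\}$. Reversing time in (2.2) gives $|q|\le1$.

Let $y+e$ be the state for $F+v$, and put

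$$D_\pm=b_\pm(y+e)-b_\pm(y)-b_\pm'(y)e,\qquad D_g=g(y+e)-g(y)-g'(y)e.$$

These remainders are nonnegative. We have

$$Le+\beta'(y)e+D_+-D_-=v,\qquad e(0)=0.$$

Testing with $p$ and using (2.10) gives

$$\langle p,v\rangle=g'(y)e+\int_Q\alpha\gamma'(y)e+\langle p,D_+-D_-\rangle .$$

Therefore

$$\Phi_\lambda(F+v)-\Phi_\lambda(F)-\langle p,v\rangle=D_g+\int_Q(\alpha-p)D_++\int_Q(\alpha+p)D_-. \tag{2.14}$$

Every term on the right is nonnegative, which proves the lower bound.

Let $r=\beta(y+e)-\beta(y)$. At most one of $b_\pm$ is nonzero at any point, so $\gamma''\le(1+\beta')/\lambda$. Integrating from $y$ to $y+e$ gives

$$D_++D_-\le\big(\gamma'(y+e)-\gamma'(y)\big)e\le\frac1\lambda(e^2+re). \tag{2.15}$$

Both $\|e\|^2$ and $\langle r,e\rangle$ are controlled by (2.3). Also $D_g\le\frac\ell2(\|e\|^2+|e(T)|_H^2)$. Hence (2.14) is at most

$$\Big(\ell+\frac{2\alpha_0}{\lambda}\Big)(c_0+c_0^2)\|v\|^2\le\frac{c_1}{2\lambda}\|v\|^2 .$$

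(ii) Let $y$ solve (2.9). Lemma 2.1, with $w=\beta(y)$ and with the state of (2.4) as $z$, gives $\Phi_\lambda(F)\le\Phi(F)$.

Put $\delta=\lambda(2M+\log(1+1/\lambda))$. Then $b(\delta)\ge2M$, and (2.2) gives $\psi_--\delta\le y\le\psi_++\delta$. By (2.12),

$$z=(1-\theta)y\in C\qquad\text{for }\theta=\delta/(\kappa+\delta).$$

Moreover $F-Lz=\theta F+(1-\theta)\beta(y)$. Thus (2.7) yields

$$\Phi(F)\le\Phi_\lambda(F)+\theta\Big(\ell N(y)+\int_Q\alpha|F|+\alpha_0|y_0|_1\Big).$$

Lemma 2.1 with $z=0$ bounds $\ell N(y)$ by the sum of the last two terms in the bracket. Since $\theta\le\delta/\kappa$, (2.13) follows. □

*Remark 1.* Inequality (2.15) explains the gain. Wherever $b''$ is large, $b'$ is large too, and the state equation damps the perturbation. A penalty placed only in the cost provides no such damping.

*Remark 2.* Condition (2.12) involves neither the controls nor $y_0$. Up to a translation of the state, it asks for a regular function that satisfies the boundary conditions and stays uniformly between the obstacles. It fails when an obstacle meets a Dirichlet boundary value, as in the numerical example of [16]. It is used only for (2.13) and the resulting rates.

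## 3. Special cases

**A. Equivalence.** Assume that $\inf(P)$ is finite. We call $p\in L^2(Q)$ a *multiplier* if

$$g(z)+h(u)+\langle p,Bu+f-Lz\rangle\ge\inf(P) \tag{3.1}$$

for all $u\in\mathcal U$ and all $z\in\mathcal D\cap C$ with $z(0)=y_0$. Thus $p$ is an adjoint state of (P).

**Theorem 3.1.** (i) *We have $\inf(P_\rho)=\inf(P)$ if and only if there is a multiplier with $|p|\le\alpha$. In that case every optimal control of* (P) *solves $(P_\rho)$, and for $\rho'>\rho$ the problems* (P) *and $(P_{\rho'})$ have the same optimal pairs.*

(ii) *If $h$ is strongly convex, the solution $u_\rho$ of $(P_\rho)$ converges strongly to the solution $u^*$ of* (P) *as $\rho\to\infty$, whether or not a multiplier exists.*

*Proof.* (i) Admissible controls have zero reaction, so $\inf(P_\rho)\le\inf(P)$. Let $m(\eta)$ be the value of (P) with $f$ replaced by $f-\eta$. The function $m$ is convex, and (2.8) gives

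$$\inf(P_\rho)=\inf_\eta\Big\{m(\eta)+\int_Q\alpha|\eta|\Big\}.$$

Equality of the two values therefore means that $m(\eta)-m(0)\ge-\int_Q\alpha|\eta|$ for all $\eta$. The right side is concave and continuous. By the Hahn–Banach theorem, the inequality holds exactly when some $p\in L^2(Q)$ satisfies

$$m(\eta)-m(0)\ge-\langle p,\eta\rangle\ge-\int_Q\alpha|\eta|\qquad\text{for all }\eta .$$

These two inequalities are (3.1) and $|p|\le\alpha$. Finally,

$$J_{\rho'}(u)=J_\rho(u)+(\rho'-\rho)\|w\|_{L^1(Q)},$$

so every minimizer of $J_{\rho'}$ has $w=0$.

(ii) We have $J_\ell(u_\rho)+(\rho-\ell)\|w_\rho\|_{L^1(Q)}\le\inf(P)$. Hence $u_\rho$ is bounded and $w_\rho\to0$ in $L^1(Q)$. By (2.6), $w_\rho\rightharpoonup0$ in $L^2(Q)$. Weak limit points of $[y_\rho,u_\rho]$ are thus admissible, and lower semicontinuity gives $\inf(P_\rho)\to\inf(P)=J_\rho(u^*)$. Strong convexity of $J_\rho$, uniform in $\rho$, finishes the proof. □

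**B. Admissibility.** Let $\Sigma\subset Q$ be measurable, $\mathcal U=L^2(\Sigma)$, and let $B$ be extension by zero. Let $h(u)=\int_\Sigma j(t,x,u)$, with $j$ a normal convex integrand. Suppose that there are controls $u_\pm$ such that, almost everywhere,

$$Bu_++f\le L\zeta_+,\qquad Bu_-+f\ge L\zeta_-,\qquad \partial j(u_\pm)\cap[-\rho,\rho]\ne\emptyset. \tag{3.2}$$

This is a compatibility condition of the type used in [7]. It lets the control absorb the reaction, as in [16, Theorem 3.1 and Remark 6].

**Theorem 3.2.** *Assume (3.2). Let $h(u)<\infty$, and let $[y,w]$ solve (2.4) with $F=Bu+f$. Then $w$ vanishes outside $\Sigma$, the pair $[y,u-w]$ is admissible for* (P), *and*

$$J(y,u-w)\le J_\rho(u).$$

*In particular $\inf(P_\rho)=\inf(P)$.*

*Proof.* By (2.6) and (3.2),

$$-(B(u-u_-))^-\le w\le(B(u-u_+))^+ .$$

So $w$ vanishes outside $\Sigma$, and $Ly=B(u-w)+f$. Where $w>0$, we have $u-w=(1-\theta)u+\theta u_+$ with $0<\theta\le1$. There,

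$$j(u-w)\le j(u)+\theta\big(j(u_+)-j(u)\big)\le j(u)+\theta\rho|u-u_+|=j(u)+\rho|w|.$$

The set $\{w<0\}$ is treated with $u_-$. Integrate and use $\alpha\ge\rho$. □

*Remark 3.* Let $j(r)=\frac\nu2(r-u_d)^2$, with $\nu>0$ and $u_d$ bounded. Then (3.2) holds for large $\rho$ in two basic cases:

- distributed control, $\Sigma=Q$, with $f$ and $L\zeta_\pm$ bounded, taking $u_\pm=L\zeta_\pm-f$;
- control on any $\Sigma$, including part of the boundary, with $f=0$ and constant bounds $-k_-\le y\le k_+$, taking $u_\pm=0$.

No Slater point or continuity of the state is needed. By (3.1), $u^*=u_d-p/\nu$ on $\Sigma$ for a multiplier with $|p|\le\alpha_0$. A sufficiently large box constraint on $u$ can therefore be added without affecting $u^*$ or (3.2).

## 4. An algorithm

In this section we assume (2.12) and

$$h-\tfrac\nu2|\cdot|_{\mathcal U}^2\ \text{is convex for some }\nu>0,\qquad |L\zeta_\pm|\le M,\qquad |Bu+f|\le M\ \text{ for }u\in\operatorname{dom}h. \tag{4.1}$$

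We apply the accelerated method of Beck and Teboulle [1] to $J_{\rho,\lambda}(u)=\Phi_\lambda(Bu+f)+h(u)$, decreasing $\lambda$ in stages.

**Algorithm 4.1.**

STEP 1. Choose $u^0\in\operatorname{dom}h$ and put $i=1$.

STEP 2. Put $\lambda=4^{-i}$, $\Lambda=c_1\|B\|^2/\lambda$ and $n_i=\lceil(32\Lambda/\nu)^{1/2}\rceil$. Start from $u_0=v_1=u^{i-1}$ and $s_1=1$.

STEP 3. For $n=1,\dots,n_i$, solve (2.9) with $F=Bv_n+f$, obtain $p_n$ from (2.10), and put

$$u_n=\operatorname{prox}_{h/\Lambda}\big(v_n-\Lambda^{-1}B^*p_n\big),\qquad s_{n+1}=\tfrac12\Big(1+\sqrt{1+4s_n^2}\Big),$$

$$v_{n+1}=u_n+\frac{s_n-1}{s_{n+1}}(u_n-u_{n-1}).$$

STEP 4. Put $u^i=u_{n_i}$, increase $i$ by one and return to STEP 2.

**Theorem 4.2.** *Assume (2.12) and (4.1), and let $0<\varepsilon\le1/2$. After at most*

$$c\,\varepsilon^{-1/2}|\log\varepsilon|^{1/2}$$

*solutions of (2.9) and (2.10), Algorithm 4.1 produces $u^i$ with $J_\rho(u^i)\le\min J_\rho+\varepsilon$. The constant $c$ depends only on $T$, $\omega$, $\mu(X)$, $\alpha_0$, $\nu$, $\|B\|$, $M$, $\kappa$, $|y_0|_1$ and $J_\rho(u^0)-\min J_\rho$.*

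*If* (P) *has a multiplier with $|p|\le\alpha$, then $|u^i-u^*|_{\mathcal U}^2\le2\varepsilon/\nu$. In the setting of Theorem 3.2, one further solution of (2.4) gives an admissible pair of cost at most $\inf(P)+\varepsilon$.*

*Proof.* We use [1, Theorem 4.4], whose proof is valid in Hilbert spaces and for extended-valued $h$. It states that if the smooth part of the cost is convex with $\Lambda$-Lipschitz gradient, and $\bar u$ is a minimizer, then the excess cost of $u_n$ is at most $2\Lambda|u_0-\bar u|^2/(n+1)^2$.

Theorem 2.3(i) verifies the hypothesis. By strong convexity and the choice of $n_i$, stage $i$ divides the excess of $J_{\rho,\lambda}$ by at least $8$.

By (2.13), on $\operatorname{dom}h$ we have

$$0\le J_\rho-J_{\rho,\lambda}\le\varepsilon_i:=c_2\,i\,4^{-i}.$$

Hence $\Delta_i=J_\rho(u^i)-\min J_\rho$ satisfies

$$\Delta_i\le\tfrac18(\Delta_{i-1}+\varepsilon_i)+\varepsilon_i .$$

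Induction gives $4^i\Delta_i\le\Delta_0+\frac94c_2\,i$. Thus $\Delta_i\le\varepsilon$ for some $i$ with $4^i=O(|\log\varepsilon|/\varepsilon)$. The total number of iterations is $n_1+\dots+n_i=O(2^i)$.

The remaining assertions follow from strong convexity and Theorems 3.1 and 3.2. □

*Remark 4.* The dimension and the spatial mesh enter only through the listed quantities. The theorem counts solutions of semilinear and linear parabolic equations, not arithmetic operations, and time has not been discretized.

We now compare with penalization. Let $X=\Omega$ be a bounded Lipschitz domain of measure one, $A$ the Neumann Laplacian, $T=2$, $B=I$, $f=0$, $g=0$ and $y_0=1$. Consider

$$\text{Minimize }\tfrac12\|u-u_d\|^2\quad\text{subject to }|u|\le1,\ y\le1,\qquad u_d=1_{\{t<1\}}. \tag{4.2}$$

Admissible controls satisfy $\langle u_d,u\rangle=\int_\Omega y(1)-1\le0$, so $u^*=0$.

Conditions (2.12), (3.2) and (4.1) hold with $u_+=0$ and $\rho=\ell=1$. By Theorems 2.3 and 3.2, the minimizer $u_\lambda$ of $J_{\rho,\lambda}$ satisfies

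$$\|u_\lambda-u^*\|^2\le c\,\frac{\log\Lambda}{\Lambda},\qquad \Lambda=c_1/\lambda. \tag{4.3}$$

Penalization instead keeps the linear equation (1.3) and adds $\Theta(u)=\int_Q\theta(y)$ to the cost.

**Proposition 4.3.** *Let $\theta:\mathbb R\to\mathbb R$ be any convex $C^1$ function such that $\nabla\Theta$ is $\Lambda$-Lipschitz on $\{|u|\le1\}$, with $\Lambda\ge4$. Then the solution of the penalized version of (4.2) satisfies*

$$\|u-u^*\|^2\ge\frac1{64\sqrt\Lambda}.$$

*Proof.* For $r\in[0,2]$, the control $(r-1)u_d$ produces $y=r$ on $(1,2)$. Compare two such controls, with values $r$ and $\tilde r$. Since $\theta'$ is monotone,

$$(\theta'(r)-\theta'(\tilde r))(r-\tilde r)\le\Lambda(r-\tilde r)^2 .$$

Thus $\theta'$ is $\Lambda$-Lipschitz on $[0,2]$.

By Jensen's inequality and uniqueness, the penalized solution is independent of $x$. Hence $u=y'$, and $u$ is the projection of $u_d-p$ onto $[-1,1]$, where $p(t)=\int_t^2\theta'(y)$.

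Put $s=\Lambda^{-1/2}$ and suppose that $\|u\|^2<s/64$. Then $0\le y\le2$, so $|p''|\le\Lambda|u|$. For $t\in(1-s,1)$,

$$|p(t+s)-2p(t)+p(t-s)|\le s\Lambda\sqrt{2s}\,\|u\|<\tfrac12 .$$

The same second difference of $u_d$ equals $-1$. So $|u_d-p|\ge1/8$, and therefore $|u|\ge1/8$, at one of the points $t-s$, $t$, $t+s$. Integration over $t\in(1-s,1)$ gives $\|u\|^2\ge s/64$, a contradiction. □

*Remark 5.* To reach squared error $\varepsilon$ in this example, a pointwise penalty needs $\Lambda\gtrsim\varepsilon^{-2}$, whereas $\Lambda\approx\varepsilon^{-1}|\log\varepsilon|$ suffices in (4.3). This compares the Lipschitz constants that determine the step size. It is not a lower bound for arbitrary algorithms.

The order in (2.13) is optimal up to the logarithm. Indeed, take any nonnegative penalty that vanishes on admissible controls and has a $\Lambda$-Lipschitz gradient. Testing with $u_d/(1+\Lambda)$ shows that it underestimates the value of (4.2) by at least $1/(2+2\Lambda)$.

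## 5. Systems

### 5.1. The convex sets that allow a convex approach

The method of [16] is formulated for arbitrary convex sets, so we ask how far Theorem 2.2 extends.

Let $\Omega$ be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$, and let $A$ be the Neumann Laplacian acting on each component of an $\mathbb R^d$-valued function. Let $K\ne\mathbb R^d$ be closed and convex, with $0$ in its interior and normal cone $N_K$. For $F\in L^2(Q;\mathbb R^d)$, the problem

$$Ly+w=F,\qquad w\in N_K(y),\qquad y(0)=0 \tag{5.1}$$

has a unique solution, with $w\in L^2$ [2]. Given a convex function $\sigma:\mathbb R^d\to[0,\infty[$ that vanishes exactly at $0$, put $R_\sigma(F)=\int_Q\sigma(w)$.

**Theorem 5.1.** *There is such a $\sigma$ with $R_\sigma$ convex if and only if $K$ is a polyhedron whose outer unit facet normals satisfy*

$$n_i\cdot n_j\le0,\qquad i\ne j. \tag{5.2}$$

*Whenever $R_\sigma$ is convex, $\sigma$ is linear on each ray $\mathbb R_+n_i$.*

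Thus boxes, regular simplices and the order constraint $y_1\le\dots\le y_d$ qualify after translation, but Euclidean balls in dimension $d\ge2$ do not. A quadratic $\sigma$ never works, even for $d=1$. Non-obtuse polyhedra also appear in the work of Brokate and Christof [4] on directional differentiability of sweeping processes.

### 5.2. Proof of necessity

Assume that $R_\sigma$ is convex, and normalize $|\Omega|=1$. For $F$ independent of $x$, (5.1) reduces to $y'+w=F$, $w\in N_K(y)$. In this equation $|w|\le|F|$. The distance between two solutions is at most their initial distance plus the $L^1$ distance of the forces [2].

Call $\xi\in\partial K$ *smooth* if it has a single unit normal $n$. The set $K$ is the intersection of its supporting half-spaces at smooth points.

*Step 1: linearity.* Let $\xi$ be smooth. Then $\xi-an\in K$ for $0\le a\le a_0$, with some $a_0>0$. For $0<a<\min(a_0,sT/2)$, take

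$$F=\tfrac2T(\xi-an)\ \text{ on }(0,T/2),\qquad F=sn\ \text{ on }(T/2,T).$$

The state reaches $\xi$ at time $T/2+a/s$ and stays there. Hence

$$R_\sigma(F)=(T/2-a/s)\,\sigma(sn).$$

This function is convex in $(a,s)$ and affine in $a$. Its distributional Hessian is positive semidefinite with a zero diagonal entry, so the mixed derivative vanishes. Therefore $\sigma(sn)/s$ is constant.

*Step 2: a visit to a smooth point.* Let $\tau\to0$, and start from a state $\tau e_\tau$ with $e_\tau\to e$. On the first half of a fixed time interval, apply a constant force with integral $\xi+\tau an$. On the second half, apply the opposite force. We claim that, with $r=(a+n\cdot e)^+$,

$$\int w=\tau(rn+o(1)),\qquad \int\sigma(w)=\tau(r\sigma(n)+o(1)). \tag{5.3}$$

The state stays within $O(\tau)$ of the path from $0$ to $\xi$ and back. Since $0$ is interior, it meets $\partial K$ only within $O(\tau)$ of $\xi$. At such points every unit normal $n'$ equals $n+o(1)$, and

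$$0\ge n\cdot(y-\xi)\ge(n-n')\cdot(y-\xi)=o(\tau).$$

Write $n\cdot(y-\xi)=\phi-W$, where $W(t)=n\cdot\int^t w$. For small $\tau$, the function $W$ is nondecreasing. Since $n\cdot\xi>0$, the maximum of $\phi$ is $\tau(a+n\cdot e_\tau)$.

The inequality $\phi\le W$ bounds the final value of $W$ from below by $\tau(r+o(1))$. Evaluation at the last contact time, if there is one, gives the matching upper bound. Finally, $w=|w|(n+o(1))$, the reaction is bounded, and $\sigma$ is locally Lipschitz. Together with Step 1, this proves (5.3).

*Step 3: the angle condition.* Suppose that two smooth points $\xi_1,\xi_2$ have normals with $c=n_1\cdot n_2\in\,]0,1[$. Put $\sigma_i=\sigma(n_i)$, and number the points so that $\sigma_1\le\sigma_2$.

Visit $\xi_1,\xi_2,\xi_1$ in turn, with parameters $a,2,4$, where $|a|\le1$. A visit changes $e$ into $e-rn$. Hence the three values of $r$ are

$$r_1=a^+,\qquad r_2=2-cr_1,\qquad r_3=4-r_1-cr_2 .$$

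Consequently,

$$\tau^{-1}R_\sigma(F)\to\sigma_1(r_1+r_3)+\sigma_2r_2=\text{const}+c\,(c\sigma_1-\sigma_2)\,a^+ .$$

The force is affine in $a$, so this limit must be convex in $a$. But the coefficient of $a^+$ is negative, a contradiction.

Distinct normals at smooth points therefore satisfy (5.2). There can be only finitely many of them, so $K$ is a polyhedron.

### 5.3. Proof of sufficiency

We adapt the least element argument for reflection in an orthant [6, 9]. Let $K=\{y:n_i\cdot y\le k_i\text{ for all }i\}$ satisfy (5.2). On the cone generated by the $n_i$, put

$$\sigma(\eta)=\min\Big\{\sum_i\eta_i:\ \eta=\sum_i\eta_in_i,\ \eta_i\ge0\Big\}.$$

This function is polyhedral and at least $|\eta|$. Infimal convolution with a large multiple of the norm extends it to $\mathbb R^d$ as a finite convex function vanishing only at $0$. We show that

$$R_\sigma(F)=\min\Big\{\sum_i\int_Q\eta_i:\ Lz+\sum_i\eta_in_i=F,\ z(0)=0,\ z\in K,\ 0\le\eta_i\in L^2(Q)\Big\}. \tag{5.4}$$

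The right side is convex in $F$, so this will finish the proof. The value $R_\sigma(F)$ is attained by $z=y$ and a measurable minimal representation of $w$.

Let $z$ and $\eta_i$ be any competitors in (5.4). Solve

$$Ly_\tau+\sum_iw_in_i=F,\qquad w_i=\tau^{-1}(n_i\cdot y_\tau-k_i)^+,\qquad y_\tau(0)=0 .$$

Define $d_i$ by $Ld_i=w_i-\eta_i$, $d_i(0)=0$. Then $y_\tau=z-\sum_jd_jn_j$, and (5.2) gives

$$n_i\cdot y_\tau-k_i\le-d_i+\sum_{j\ne i}d_j^+ .$$

Thus $Ld_i\le\tau^{-1}\sum_jd_j^+$ on $\{d_i>0\}$. Test with $d_i^+$ and sum over $i$. Gronwall's lemma yields $d_i\le0$. The Neumann condition now gives

$$\int_Q(w_i-\eta_i)=\int_\Omega d_i(T)\le0 .$$

The reaction $\sum_iw_in_i$ is the gradient at $y_\tau$ of a nonnegative convex function vanishing at $0$. Testing the equation with it bounds its $L^2$ norm by $\|F\|$. By compactness of $y_\tau$ in $L^2$ and uniqueness for (5.1), it converges weakly to $w$. Lower semicontinuity gives $R_\sigma(F)\le\sum_i\int_Q\eta_i$, which proves (5.4). □

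## References

1. Beck A., Teboulle M. (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2: 183–202.
2. Brezis H. (1973) Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam.
3. Brezis H., Strauss W.A. (1973) Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25: 565–590.
4. Brokate M., Christof C. (2025) Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets, arXiv:2503.17740.
5. Casas E., Mateos M., Vexler B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints, ESAIM Control Optim. Calc. Var. 20: 803–822.
6. Chen H., Mandelbaum A. (1991) Leontief systems, RBV's and RBM's, in Applied Stochastic Analysis, Gordon and Breach, New York, 1–43.
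7. Christof C., Vexler B. (2021) New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. 27, article 4.
8. Christof C., Wachsmuth G. (2019) On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.
9. Harrison J.M., Reiman M.I. (1981) Reflected Brownian motion on an orthant, Ann. Probab. 9: 302–308.
10. Hintermüller M., Schiela A., Wollner W. (2014) The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control, SIAM J. Optim. 24: 108–126.
11. Krumbiegel K., Rösch A. (2009) A virtual control concept for state constrained optimal control problems, Comput. Optim. Appl. 43: 213–233.
12. Kruse F., Ulbrich M. (2015) A self-concordant interior point approach for optimal control with state constraints, SIAM J. Optim. 25: 770–806.
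13. Lewy H., Stampacchia G. (1969) On the regularity of the solution of a variational inequality, Comm. Pure Appl. Math. 22: 153–188.
14. Lions J.L. (1969) Quelques méthodes de résolution des problèmes aux limites non linéaires, Dunod, Paris.
15. Mignot F. (1976) Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22: 130–185.
16. Neittaanmäki P., Tiba D. (1986) A variational inequality approach to constrained control problems, Preprint 51, Department of Mathematics, University of Jyväskylä.
17. Nesterov Yu. (2005) Smooth minimization of non-smooth functions, Math. Program. 103: 127–152.
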